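# An entropy formula for the cost of single-path routing in networks with many random elastic users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much welfare a network loses when each user must be served along one route, with one resource allocation. The network is fixed. It offers finitely many service types, each with finitely many allocations that meet its Quality of Service (QoS) requirement. There are $N$ independent, identically distributed users with smooth, strictly concave utilities and positive, continuously distributed demands. Capacities are $N\rho$, with $\rho$ outside an explicit null set. If the cheapest options of some service differ on a priced resource, we prove that with high probability the loss is $e^{-2S_N}$, up to factors polynomial in $N$. Otherwise the loss is zero with high probability. The number $S_N$ grows linearly in $N$ and is the value of a max–min entropy program. For a natural class of networks it reduces to a spanning-tree packing number. We also give a fast rule which, given the demand densities, loses at most $N^{-c\log N}$ with high probability.

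**Key words:** Pricing, Single-path routing, Quality of Service, Duality gap, Number partitioning

## 1 Introduction

Prices let a network allocate resources without learning its users' preferences. When the allocation problem is convex, suitable prices lead to maximal welfare [11, 17]. A connection-oriented network, however, must keep each service on one route, and this destroys convexity.

Stoenescu and Teneketzis [15] proposed a market for this problem in which every service takes a cheapest route. They asked how ties between cheapest routes should be broken, and argued that forbidding splitting does not affect the solution. That conclusion cannot hold exactly. Take two parallel links of capacities 1 and 2, and two users with utility $\log(1+x)$. The optimum gives the users rates 1 and 2, whereas at any prices they request equal rates. The remaining question is how close prices and good tie-breaking can come to the welfare that splitting would achieve.

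This shortfall is known as the *cost of not splitting*. Wang, Li, Low and Doyle [20] identified it with a duality gap and showed that the single-path problem is NP-hard. The available general estimates [1, 3, 21] bound it by a quantity that does not grow with the number of users. Dey and Xu [7] obtain vanishing gaps under a smoothness condition on the nonconvex sets. Hübner [8] bounds the probability of a zero gap from below when many agents are convex. None of these results gives the size of the cost of not splitting in a large population.

On identical parallel links, breaking ties is a number partitioning problem. The best partition of random numbers is exponentially accurate [4, 10, 12], also when there are several parts [2, 5]. Similar results hold for vectors with independent random coordinates [6, 18]. In these problems the exponent is the entropy of the available choices divided by the dimension. A network behaves differently, because a user has only one random number, his rate, and can move it in only a few fixed directions. Dividing entropy by dimension then gives the wrong answer in general.

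In this paper we find the correct answer for every fixed network with finitely many options, under the assumptions of Section 2 and for almost all capacities. One must compute the ratio of entropy to dimension in every quotient of the space of load imbalances and keep the smallest ratio. One then chooses the optimal split solution that makes this ratio largest. The resulting number $S_N$ determines the loss up to polynomial factors:
$$\text{cost of not splitting}=\exp\bigl(-2S_N+O(\log N)\bigr).$$

Section 2 states the model. Section 3 constructs prices for the problem with splitting. Section 4 describes the market and proves the main result, Theorem 2. Section 5 discusses the assumptions. Auxiliary proofs are in the appendices.

## 2 Problem formulation

There are $d$ resources, one for each pair of a link and a resource type. A service of type $c$ has a set $\mathbf F_c\subset\mathbb R^d_+\setminus\{0\}$ of *options*. An option lists the resources needed, per unit of service, to meet the QoS requirement along some route. User $i\in\{1,\dots,N\}$ requests one service, of type $c_i$, and has utility $u_i$. The capacity vector is $N\rho$, with $\rho\in(0,\infty)^d$.

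We use three assumptions.

**A1:** There are finitely many types, and each $\mathbf F_c$ is finite and nonempty.

**A2:** The pairs $(c_i,u_i)$ are independent and identically distributed, and every type has positive probability. Each $u_i$ is $C^2$ on $(0,\infty)$, with $u_i''<0$, $u_i'(0+)=\infty$, $u_i'(\infty)=0$ and $u_i(0)=u_i(0+)\ge-\infty$. Let $\xi_i=(u_i')^{-1}$ be the demand function. On each compact interval of positive prices, $\xi_i$ and $-\xi_i'$ lie between two positive nonrandom constants.

**A3:** For each $c$ and $p_0>0$ there are an open interval $I\neq\emptyset$ and $\kappa>0$ with the following property. For all $p$ near $p_0$, the law of $\xi_i(p)$ given $c_i=c$ has a density that is at most $1/\kappa$ everywhere and at least $\kappa$ on $I$.

For example, A2 and A3 hold for the utilities $\theta_i\log x$ and $\theta_ix^{1-\gamma}/(1-\gamma)$, $0<\gamma\ne1$, if the weights of each type have a continuous density on a compact subinterval of $(0,\infty)$.

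The single-path problem is
$$V_N=\max\Bigl\{\sum_iu_i(x_i):\ x_i\ge0,\ r_i\in\mathbf F_{c_i},\ \sum_ix_ir_i\le N\rho\Bigr\}.\tag{Max 1}$$
Problem **Max 2** allows $r_i$ to range over the convex hull of $\mathbf F_{c_i}$. It is a concave program in the amounts sent over each option, and its optimal rates are unique. We write $\overline V_N$ for its value and study
$$\Delta_N=\overline V_N-V_N .$$

Problem Max 1 is the problem of [15] with finite QoS sets, one service per user and no cap on requests. It contains the usual single-path utility maximization problem, in which options are incidence vectors of paths.

Throughout, $N$ is large and logarithms are natural. In estimates, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network, the law of the users, $\rho$ and a probability exponent $A$, but not on $N$.

## 3 Existence of prices for the split problem

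For resource prices $\lambda\ge0$, let $p_c(\lambda)=\min_{r\in\mathbf F_c}\lambda\cdot r$, and let $T_c(\lambda)$ be the set of minimizers. Put
$$\mu_c(p)=\mathbb E[\mathbf 1_{c_i=c}\,\xi_i(p)],\qquad g_i(p)=\max_x\,[u_i(x)-px].$$

**Definition 1.** The vector $\rho$ is *regular* if there is $\lambda^*\ge0$, with all $p_c(\lambda^*)>0$, that satisfies the two conditions below. Here $T_c=T_c(\lambda^*)$, $\mu_c^*=\mu_c(p_c(\lambda^*))$, and $\mathbf B=\{l:\lambda_l^*>0\}$ is the set of *priced* resources. A bar over a vector denotes restriction to $\mathbf B$.

1. There are $y^*_{c,r}>0$, $r\in T_c$, with $\sum_ry^*_{c,r}=\mu_c^*$, such that $\sum_{c,r}y^*_{c,r}r$ equals $\rho$ on $\mathbf B$ and is strictly smaller elsewhere.
2. The vector $\bar\rho$ lies in no proper subspace of $\mathbb R^{\mathbf B}$ spanned by vectors $\bar r$ with $r\in\bigcup_c\mathbf F_c$.

Fix a regular $\rho$ and one option $r_c\in T_c$ for each type. Define
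$$W=\operatorname{span}\{\bar r-\bar r':\ r,r'\in T_c\text{ for some }c\},\qquad m=\dim W.$$
Thus $W$ consists of the directions in which tie-breaking can move the priced load. By Definition 1, the vectors $\bar r_c$ span $\mathbb R^{\mathbf B}/W$.

The linear map $y\mapsto\bigl((\sum_ry_{c,r})_c,\ \sum y_{c,r}\bar r\bigr)$ has range $\{(Y,z):z-\sum_cY_c\bar r_c\in W\}$. Perturbing $y^*$ by a linear right inverse gives $\delta>0$ with the following property.

**(S)** Suppose $|Y_c-\mu^*_c|\le2\delta$ for all $c$, $|\rho'-\rho|\le2\delta$, and $\bar\rho'-\sum_cY_c\bar r_c\in W$. Then there are $y_{c,r}\ge\delta$, $r\in T_c$, with $\sum_ry_{c,r}=Y_c$, such that $\sum y_{c,r}r$ equals $\rho'$ on $\mathbf B$ and is at most $\rho'_l-\delta$ at each $l\notin\mathbf B$.

Let $\Lambda$ be a small closed ball about $\lambda^*$ in the space $\{\lambda:\lambda=0\text{ off }\mathbf B,\ \bar\lambda\perp W\}$. We choose it so that, throughout $\Lambda$, the prices in $\mathbf B$ are positive, $T_c(\lambda)=T_c$, A3 holds with fixed intervals and constants, and no demand moves by more than $\delta/2$. Let $[a,b]\subset(0,\infty)$ contain all demands at these prices.

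**Definition 2.** A vector $x\in[a,b]^N$ is *admissible* if $|N^{-1}\sum_{c_i=c}x_i-\mu_c^*|\le\delta$ for all $c$, and
$$\sum_ix_i\bar r_{c_i}-N\bar\rho\in W.\tag{3.1}$$

**Theorem 1.** *Assume A1–A3.*

*(i) Almost every $\rho$ is regular.*

*(ii) For regular $\rho$ there is an event $\mathcal E_N$, of probability at least $1-e^{-cN}$, on which Max 2 has a Lagrange multiplier $\lambda_N\in\Lambda$ and the optimal rates $x_i=\xi_i(p_{c_i}(\lambda_N))$ are admissible.*

*Proof.* Part (i) is proved in Appendix A. For (ii), consider on $\Lambda$ the function
$$\frac1N\sum_i\bigl[g_i(\lambda\cdot r_{c_i})-g_i(\lambda^*\cdot r_{c_i})\bigr]+\rho\cdot\lambda .$$
Since $g_i'=-\xi_i$, its expectation is strictly convex and has a critical point at $\lambda^*$. The summands are bounded and uniformly Lipschitz. Apply Hoeffding's inequality on a finite net of $\Lambda$, and also to the total demand of each type at $\lambda^*$. Outside an event of probability $e^{-cN}$, the function has an interior minimizer $\lambda_N$ and the type totals satisfy Definition 2. The first-order condition is (3.1).

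Write $p_i=p_{c_i}(\lambda_N)$. Every feasible $(x',r')$ for Max 2 satisfies
$$
\begin{aligned}
\sum_ig_i(p_i)+N\lambda_N\cdot\rho-\sum_iu_i(x_i')
={}&\sum_i\bigl[g_i(p_i)+p_ix_i'-u_i(x_i')\bigr]\\
&+\sum_ix_i'(\lambda_N\cdot r_i'-p_i)+\lambda_N\cdot\Bigl(N\rho-\sum_ix_i'r_i'\Bigr).
\end{aligned}\tag{3.2}
$$
Every term on the right is nonnegative. By (S), the rates $x$ can be split so that all the terms vanish. Hence $x$ is optimal, $\lambda_N$ is a multiplier, and the left side of (3.2) equals $\overline V_N-\sum_iu_i(x'_i)$. ∎

The radius of $\Lambda$ can be taken arbitrarily small. The Borel–Cantelli lemma therefore gives
$$\max_{i\le N}|x_i-\xi_i(p_{c_i}(\lambda^*))|\to0\quad\text{almost surely.}\tag{3.3}$$

## 4 Market interpretation

### 4.1 Description of the market

At prices $\lambda_N$, the service provider is indifferent among the options in $T_{c_i}$. A *routing* $r=(r_i)$ selects one of them for each user. A *splitting* $\pi=(\pi_i)$ selects a probability distribution on each $T_{c_i}$. We regard routings as special splittings.

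The *load* and the *error* of $\pi$ at rates $x$ are
$$\ell(x,\pi)=\sum_ix_i\sum_r\pi_i(r)\,r,\qquad e(x,\pi)=\bar\ell(x,\pi)-N\bar\rho .$$
The error lies in $W$ whenever (3.1) holds. The *violation* of $\pi$ is the maximum of $|e(x,\pi)|$ and the numbers $\ell_l(x,\pi)-N\rho_l$, $l\notin\mathbf B$. By (3.2), the solutions of Max 2 are exactly the splittings with zero violation at the optimal rates.

Suppose $m\ge1$. For a proper subspace $U$ of $W$, put $k_U=m-\dim U$. Let $H_U(\pi_i)$ be the Shannon entropy of the coset $\bar r+U$ when $r$ has law $\pi_i$, and let $H_U(\pi)=\sum_iH_U(\pi_i)$. For admissible $x$, define
$$\Phi(\pi)=\min_{U\subsetneq W}\frac{H_U(\pi)}{k_U},\qquad S(x)=\max\{\Phi(\pi):\pi\text{ has zero violation at }x\}.\tag{4.1}$$
We set $S_N=S(x)$ for the optimal rates on $\mathcal E_N$, and $S_N=0$ otherwise.

Replacing $U$ by the span of the tie differences $\bar r-\bar r'$ that it contains leaves $H_U$ unchanged and does not decrease $k_U$. It therefore suffices to use the finite family $\mathcal U$ of proper subspaces spanned by tie differences, including $\{0\}$.

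The function $\Phi$ is concave and $0\le\Phi\le CN$. For each $U$, some type has two tied options that differ modulo $U$. The splitting supplied by (S) thus shows that
$$S(x)\ge cN.\tag{4.2}$$

There is a population version of (4.1). Let $\xi=\xi_1(p_{c_1}(\lambda^*))$. A *rule* is a measurable choice of a distribution $\pi(\cdot\mid c_1,\xi)$ on $T_{c_1}$. It is *feasible* if $\mathbb E[\xi\sum_r\pi(r\mid c_1,\xi)\,r]$ equals $\rho$ on $\mathbf B$ and is at most $\rho$ elsewhere. Put
$$\alpha=\sup_{\pi\text{ feasible}}\ \min_{U\in\mathcal U}\frac{\mathbb E\,H_U(\pi(\cdot\mid c_1,\xi))}{k_U}.\tag{4.3}$$

### 4.2 The market mechanism

- **Step 1:** The auctioneer finds the prices $\lambda_N$ of the concave problem Max 2.
- **Step 2:** Each user is quoted the cheapest unit price for his service and requests $x_i$.
- **Step 3:** The service provider chooses a routing.
- **Step 4:** With that routing fixed, the rates are optimized again. This is a concave problem and can be decentralized by prices.

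Only Step 3 is combinatorial. We show that, with high probability, the best choice in Step 3 solves Max 1 exactly, and we compute the welfare that it attains.

### 4.3 Analysis of the market

**Theorem 2.** *Assume A1–A3 and let $\rho$ be regular. If $m=0$, then $\Delta_N=0$ with probability at least $1-e^{-cN}$.*

*If $m\ge1$, then for every $A>0$ there is $C$ such that, for all large $N$, the following hold with probability at least $1-N^{-A}$.*

*(i) The cost of not splitting satisfies*
$$N^{-C}e^{-2S_N}\le\Delta_N\le N^{C}e^{-2S_N}.$$

*(ii) Every solution of Max 1 gives each user an option that is cheapest at $\lambda_N$, and a rate within $N^Ce^{-S_N}$ of his request.*

*Moreover, when $m\ge1$ we have $0<\alpha<\infty$, and almost surely*
$$\frac{S_N}N\to\alpha,\qquad\frac1N\log\Delta_N\to-2\alpha .$$

#### 4.3.1 Discussion

An error $\varepsilon$ in the priced load costs about $\varepsilon^2$ in welfare, because rates can adjust to absorb it. We must therefore show that the least possible error is about $e^{-S_N}$.

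For the lower bound, a minimax argument places every nearly feasible routing, modulo some $U$, on a list of about $e^{k_US_N}$ patterns. So few patterns are unlikely to come much closer than $e^{-S_N}$ to a target in $k_U$ dimensions.

For the upper bound, we sample routings from a maximizer of (4.1). The minimum over $U$ is the condition that keeps their loads from clustering. A further $O(\log N)$ users then move one of these loads onto the target.

#### 4.3.2 Preliminary results

Assume $m\ge1$. We first relate errors to welfare.

**Lemma 1.** *On $\mathcal E_N$, at the optimal rates $x$, the following hold.*

*(a) Suppose a routing has error $e$ with $|e|\le1/N$, and leaves one unit of every unpriced resource unused. Then changing at most $d$ rates gives a feasible solution of Max 1 with welfare at least $\overline V_N-C|e|^2$.*

*(b) If $\Delta_N\le c$, every solution $(x',r')$ of Max 1 has $r_i'\in T_{c_i}$ and $\sum_i(x_i'-x_i)^2\le C\Delta_N$. The violation of $r'$ at $x$ is at most $C\sqrt{N\Delta_N}$.*

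*Proof.* By A2, $-u_i''$ lies between two positive constants on a neighborhood of $x_i$ of fixed size. The bracket in (3.2) is therefore at least $c\min\{1,(x_i'-x_i)^2\}$. On that neighborhood it is at most $C(x_i'-x_i)^2$.

(a) By condition 2 of Definition 1, any routing with $|e|\le1$ uses vectors $\bar r_i$ that span $\mathbb R^{\mathbf B}$. Choose users whose vectors form a basis, and change their rates by $O(|e|)$ to cancel $e$. The result is feasible, and (3.2) gives the bound.

(b) The terms of (3.2) sum to $\Delta_N$. The first sum gives the bound on the rates, and in particular $x'_i\ge a/2$. The second sum then excludes options outside $T_{c_i}$, since their excess price is bounded below on $\Lambda$. The last term shows that at most $C\Delta_N$ of any priced resource is unused. Finally, $\|x'-x\|_1\le C\sqrt{N\Delta_N}$. ∎

Small violations can be repaired at a small cost in entropy.

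**Lemma 2.** *Let $x$ be admissible and $1\le s\le cN$. Let $\pi$ have violation at most $s$, and let $J$ be a set of at most $s$ users. There is a splitting $\pi'$ such that:*

- *$\pi'$ agrees with $\pi$ on $J$, and $\pi'_i(r)\ge c/N$ for $i\notin J$ and $r\in T_{c_i}$;*
- *$\pi'$ has zero error and leaves at least $s$ units of each unpriced resource unused;*
- *$\Phi(\pi')\ge\Phi(\pi)-Cs$.*

*Proof.* Put $t=C_0s/N$ with $C_0$ large, and take $c$ small enough that $t\le1$. Apply (S) to the users outside $J$, after subtracting the load of $J$ from the target. This gives a splitting $\pi^\circ$, equal to $\pi$ on $J$ and bounded below elsewhere, whose error is $-\frac{1-t}{t}e(x,\pi)$. It leaves at least $\delta N\ge2s/t$ units of each unpriced resource unused. Take $\pi'=(1-t)\pi+t\pi^\circ$. Concavity and $0\le\Phi\le CN$ give the last assertion. ∎

In particular, admissible vectors with $\|x-x'\|_1\le cN$ satisfy
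$$|S(x)-S(x')|\le C(1+\|x-x'\|_1).\tag{4.4}$$

The requests are dependent, since they all depend on $\lambda_N$. We remove this dependence as follows. Condition on the types. We may assume that each type has at least $cN$ users, since otherwise $\mathcal E_N$ fails.

Put $k=|\mathbf B|-m$. Choose $k$ *balancing* users whose vectors $\bar r_{c_i}$ form a basis of $\mathbb R^{\mathbf B}/W$, and call the other users *free*. For $\lambda\in\Lambda$, define $X(\lambda)\in\mathbb R^N$ by giving each free user his demand at $\lambda$ and solving (3.1) for the balancing coordinates. The free coordinates are independent, and $x=X(\lambda_N)$ on $\mathcal E_N$.

**Lemma 3.** *For any jointly measurable family of sets $\mathcal B_\lambda\subset\mathbb R^N$, which may also depend on independent coin tosses,*
$$\mathbb P(\mathcal E_N,\ x\in\mathcal B_{\lambda_N})\le CN^k\sup_{\lambda\in\Lambda}\mathbb P(X(\lambda)\in\mathcal B_\lambda).$$

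*Proof.* Condition on the coins and on the free users' utilities. Suppose $|\lambda_N-\lambda|\le s$. By (3.1), the balancing users' true demands at $\lambda$ are within $CNs$ of a point fixed by the conditioning. By A3, this has probability at most $(CNs)^k$. The conditional law of $\lambda_N$, restricted to $\mathcal E_N$, therefore has density at most $CN^k$ on the $k$-dimensional ball $\Lambda$. Integrate over $\lambda$ and take expectations. ∎

We also need two facts about random sums. The second uses Lueker's doubling argument [12], with a general set in place of an interval.

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be independent centered vectors in $\mathbb R^q$ with $|Y_i|\le1$. Then $\mathbb P(|\sum_iY_i|\le C)\ge N^{-C}$, where $C$ depends only on $q$.*

*Proof.* See Appendix B.

**Lemma 5.** *Given $m$, $w>0$ and $K\geq1$, there is $K'$ with the following property for large $N$. Let $E\subset[-K\log N,K\log N]^m$ be a Borel set of volume at least $N^{-K}$. For each coordinate take at least $K'\log N$ numbers, all independent and uniform on $[-w,w]$. With probability at least $1-N^{-K}$, one can choose a subset sum in each coordinate so that the resulting vector lies in $E$.*

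*Proof.* See Appendix C.

For the next two propositions, fix $A$ and $\lambda\in\Lambda$, and write $X=X(\lambda)$. All constants are uniform in $\lambda$.

Partition the line into intervals of length $1/N$. Outside an event of probability $N^{-A}$, every free $X_i$ falls in an interval of probability at least $N^{-A-3}$. We discard this event. Given their intervals, the free coordinates are then independent, with densities at most $\phi=N^{A+4}$.

If vectors $z_i$ come from a fixed finite set and span a space of dimension $j$, it follows that
$$\mathbb P\Bigl(\Bigl|\sum_{i\text{ free}}X_iz_i-y\Bigr|\le\varepsilon\ \Bigm|\ \text{intervals}\Bigr)\le(C\phi\varepsilon)^j\quad\text{for every }y.\tag{4.5}$$
Indeed, one may fix all coordinates except $j$ whose vectors are linearly independent.

**Proposition 1.** *Outside an event of probability $O(N^{-A})$, if $X$ is admissible then every routing has violation at least $N^{-C}e^{-S(X)}$.*

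*Proof.* Condition on the intervals, and fix an admissible $x^\circ$ compatible with them. If there is none, there is nothing to prove. We have $\|X-x^\circ\|_1\le C$. Hence every routing with violation at most 1 at $X$ belongs to the compact convex set $\mathcal P$ of splittings with violation at most $C_0$ at $x^\circ$, for a suitable constant $C_0$. Put $S^\circ=\max_{\mathcal P}\Phi$. Lemma 2 gives $S^\circ\le S(X)+C$ whenever $X$ is admissible.

We apply the minimax theorem [14] twice. It permits the exchange of maximum and infimum for a continuous concave–convex function on convex sets, when the maximization is over a compact set. First, there is a probability vector $(\beta_U)_{U\in\mathcal U}$ with
$$\max_{\pi\in\mathcal P}\sum_U\beta_U\frac{H_U(\pi)}{k_U}=S^\circ .$$
Second, $H_U(\pi_i)$ is the infimum of $-\sum_r\pi_i(r)\log Q_{i,U}(\bar r+U)$ over strictly positive distributions $Q_{i,U}$ on the relevant cosets. This expression is linear in $\pi_i$ and convex in $Q_{i,U}$. We can therefore choose product distributions $Q_U=\bigotimes_iQ_{i,U}$ such that every routing $r\in\mathcal P$ satisfies
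$$\sum_U\beta_U\frac{-\log Q_U(r\bmod U)}{k_U}\le S^\circ+1.$$
Here $r\bmod U$ denotes the pattern $(\bar r_i+U)_i$.

Consequently, for some $U$, this pattern belongs to
$$\mathcal L_U=\{\sigma:\ Q_U(\sigma)\ge e^{-k_U(S^\circ+1)}\}.$$
The list $\mathcal L_U$ has at most $e^{k_U(S^\circ+1)}$ members, and it depends only on the intervals.

As in Lemma 1, a routing with violation at most 1 spans $\mathbb R^{\mathbf B}$. Fix a pattern in $\mathcal L_U$ that has such a spanning representative $r$. Let $P$ be the projection onto $W$ along the span of the balancing users' vectors $\bar r_i$. Then
$$e(X,r)=\sum_{i\text{ free}}X_i\,P\bar r_i-NP\bar\rho ,$$
and the vectors $P\bar r_i$ span $W$. The error modulo $U$ depends only on the pattern and on $X$. By (4.5), applied in $W/U$, its norm is at most $\varepsilon$ with probability at most $(C\phi\varepsilon)^{k_U}$.

For $\varepsilon\le1$, the probability that some routing has violation at most $\varepsilon$ is thus at most
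$$\sum_{U\in\mathcal U}\bigl(C\phi\varepsilon\, e^{S^\circ}\bigr)^{k_U}.$$
Take $\varepsilon=N^{-2A-5}e^{-S^\circ}$. ∎

**Proposition 2.** *Outside an event of probability $O(N^{-A})$, if $X$ is admissible then some routing has $|e(X,r)|\le N^Ce^{-S(X)}$ and leaves one unit of every unpriced resource unused.*

*Proof.* **Switches.** Choose a basis $v_1,\dots,v_m$ of $W$, where $v_j=\bar r_j^+-\bar r_j^-$ and $r_j^\pm$ are tied options of one type. For each $j$, reserve $n$ disjoint quadruples of free users of that type. The number $n=O(\log N)$ is chosen below. Call the other free users *main* users.

In a quadruple with demands $X_1,\dots,X_4$, put users 1 and 2 on $r_j^-$, and users 3 and 4 on $r_j^+$. This base load depends only on the *pair sums* $X_1+X_2$ and $X_3+X_4$. The balancing coordinates also depend on the quadruple only through these sums. Exchanging the options of users 1 and 3 adds $\omega v_j$ to the error, where $\omega=X_1-X_3$.

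Let $f$ be the demand density, so that $f\ge\kappa$ on $I$. In the coordinates $(X_1+X_2,X_3+X_4,\omega,X_1)$, the image of $I^4$ contains a box whose third side is $[-w,w]$, for a fixed $w>0$. If the quadruple lies in this box, *mark* it with probability $\kappa^4/\prod_{i=1}^4f(X_i)$.

Each quadruple is marked with probability at least $c$. Given the marks, the pair sums and the main demands, the marked values $\omega$ are independent and uniform on $[-w,w]$. We call them *switches*.

**A distribution on routings.** Condition on the intervals of length $1/N$ that contain the main demands and the pair sums. Fix an admissible $x^\circ$ compatible with them. By (4.4), $S(x^\circ)\ge S(X)-O(\log N)$ whenever $X$ is admissible.

Start from a maximizer in (4.1) for $x^\circ$. Put the reserved users on their base options and the balancing users on $r_{c_i}$. Apply Lemma 2, with these users as $J$ and with $s$ a sufficiently large multiple of $\log N$. We obtain a splitting $\pi$ with zero error at $x^\circ$, unpriced slack $s$, and
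$$\Phi(\pi)\ge S(x^\circ)-O(\log N).$$
Set $\varepsilon=e^{-\Phi(\pi)}$.

Draw the $r_i$ independently from the $\pi_i$. Consider the vectors
$$\Bigl(x_i^\circ r_i,\ \bigl(-\log\pi_i\{r:\bar r\in\bar r_i+U\}\bigr)_{U\in\mathcal U}\Bigr).$$
They have fixed dimension and norm at most $C\log N$. By Lemma 4, their sum lies within $C\log N$ of its mean with probability at least $N^{-C}$. Let $\nu$ be the law of the routing conditioned on this event.

Every routing in the support of $\nu$ has load within $C\log N$ of $\ell(x^\circ,\pi)$. This holds at $X$ as well as at $x^\circ$, since the two loads differ by $O(1)$. Also, every pattern $\sigma$ satisfies
$$\nu(r\bmod U=\sigma)\le N^Ce^{-H_U(\pi)}\le N^C\varepsilon^{k_U}.\tag{4.6}$$
The constants in these last two paragraphs do not depend on $n$ or $s$.

**The loads do not cluster.** Draw $r$ and $r'$ independently from $\nu$, and let $U$ be the span of the vectors $\bar r_i-\bar r_i'$. The two routings agree modulo $U$. By (4.6), a given value of $U$ has probability at most $N^C\varepsilon^{m-\dim U}$. This bound is trivially true for $U=W$ as well.

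Only main users contribute to $e(X,r)-e(X,r')$. Define
$$\Gamma(X)=(\nu\otimes\nu)\{|e(X,r)-e(X,r')|\le2\varepsilon\}.$$
Then (4.5) gives
$$\mathbb E\,\Gamma(X)\le\sum_{U\in\mathcal U\cup\{W\}}N^C\varepsilon^{m-\dim U}(C\phi\varepsilon)^{\dim U}\le N^{C}\varepsilon^m .$$
By Markov's inequality, $\Gamma(X)\le N^{C+A}\varepsilon^m$ outside an event of probability $N^{-A}$.

For $y\in W$ let $h(y)=\nu\{r:|e(X,r)-y|\le\varepsilon\}$, and let $E=\{h>0\}$. If $b_m$ is the volume of the unit ball of $W$, then $\int h=b_m\varepsilon^m$ and $\int h^2\le b_m\varepsilon^m\Gamma(X)$. The Cauchy–Schwarz inequality yields
$$\operatorname{vol}E\ge b_m\varepsilon^m/\Gamma(X)\ge N^{-C}.$$
Moreover, $E$ lies within $C\log N$ of the origin. These constants are again independent of $n$ and $s$.

**Hitting the target.** The set $E$ is determined by the main demands and the pair sums. Apply Lemma 5 to $-E$, written in the basis $(v_j)$, with a sufficiently large $K\ge A$. Choose $n=O(\log N)$ so that each direction has at least $K'\log N$ switches, outside an event of probability $N^{-A}$.

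Outside a further event of probability $N^{-A}$, some choice of switches has its sum in $-E$. Applying them to a suitable routing in the support of $\nu$ leaves an error of at most $\varepsilon\le N^Ce^{-S(X)}$. The sampling and the switches change the unpriced loads by $O(n+\log N)$. We choose $s$ to exceed this amount by one. ∎

*Proof of Theorem 2.* Suppose $m=0$ and $\mathcal E_N$ holds. Every routing has zero error. Take the amounts $Ny_{c,r}$ given by (S), and assign the users of each type in order, filling one option after another. This changes the load by $O(1)$, which the unpriced slack absorbs. Hence $\Delta_N=0$.

Suppose $m\ge1$. Apply Propositions 1 and 2 with $A+k+1$ in place of $A$. Lemma 3 transfers them to the actual requests. Proposition 2, (4.2) and Lemma 1(a) give the upper bound in (i). Lemma 1(b) then gives (ii). Together with Proposition 1, it also gives $C\sqrt{N\Delta_N}\ge N^{-C}e^{-S_N}$, which is the lower bound.

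It remains to show that $S_N/N\to\alpha$. Apply a feasible rule to the demands at $\lambda^*$. By the strong law and (3.3), the resulting splitting has violation $o(N)$, and $\Phi/N$ tends to the value of the rule. Lemma 2 gives $\liminf S_N/N\ge\alpha$.

Conversely, fix $\eta>0$. Group the users by type and by the interval of length $\eta$ that contains their demand at $\lambda^*$. Average an optimal splitting within each group. By concavity no $H_U$ decreases, and the load changes by $O(\eta N)+o(N)$. The finitely many group frequencies converge. The averaged splitting therefore defines a rule of value at least $S_N/N-o(1)$ that misses the constraints by $O(\eta)+o(1)$. Mixing it with a rule from (S), as in Lemma 2, makes it feasible at cost $O(\eta)+o(1)$. Letting $\eta\to0$ gives $\limsup S_N/N\le\alpha$.

Finally, $0<\alpha<\infty$ by (4.2) and $\Phi\le CN$. The limit for $\Delta_N$ follows from (i) with $A=2$ and the Borel–Cantelli lemma. ∎

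### 4.4 Spanning trees and a fast rule

Consider a connected graph whose vertices are resources, such as base stations. Each edge is a service type, which needs one unit of either endpoint per unit of service. The users then form a multigraph, with one edge per user. Let $\tau_N$ be its largest number of edge-disjoint spanning trees.

**Corollary 1.** *Assume A2 and A3, with utilities independent of types. Let the capacity of each vertex be proportional to the total probability of the edges at that vertex. Then, with probability at least $1-N^{-A}$,*
$$N^{-C}4^{-\tau_N}\le\Delta_N\le N^C4^{-\tau_N}.$$

*Proof.* Equal prices and equal splitting satisfy Definition 1. The space $W$ consists of the vectors with sum zero.

A partition of the vertices into $j\ge2$ parts defines the subspace $U$ of vectors that sum to zero on each part, and $k_U=j-1$. Every member of $\mathcal U$ has this form. A user contributes to $H_U$ only if his edge joins two parts, and he then contributes at most $\log2$. Thus $S_N\le\sigma_N\log2$, where
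$$\sigma_N=\min_{\text{partitions}}\frac{\text{number of users joining different parts}}{j-1}.$$

By Hoeffding's inequality and the lower bound on $-\xi_i'$, the common price and the type totals per user are within $O(\sqrt{\log N/N})$ of their limits, with the required probability. The right inverse used in (S) gives a zero-violation splitting whose entries are $\frac12+O(\sqrt{\log N/N})$. Hence $S_N\ge\sigma_N\log2-O(\log N)$.

The theorem of Nash-Williams and Tutte [13, 19] states that $\tau_N=\lfloor\sigma_N\rfloor$. Now apply Theorem 2. ∎

For a path with two edges of probabilities $q<\frac12$ and $1-q$, this gives $\alpha=q\log2$. Total entropy divided by dimension would give $\frac12\log2$.

Theorem 2 does not say how to find the best routing quickly. The differencing idea of Karmarkar and Karp [9] gives a loss that is still smaller than every power of $1/N$.

**Theorem 3.** *Assume A1–A3 and let $\rho$ be regular. Suppose the service provider knows $\lambda_N$, the requests, and the densities and constants in A3. A randomized rule using $O(N\log N)$ arithmetic operations and density evaluations finds a feasible solution of Max 1 with welfare at least $\overline V_N-N^{-c\log N}$. For every $A$ and all large $N$, it succeeds with probability at least $1-N^{-A}$.*

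*Proof.* See Appendix D.

## 5 Discussion and conclusions

Theorem 2 answers the tie-breaking question of [15] for large populations satisfying A1–A3. When $m\ge1$, the cost of not splitting is positive with high probability, so no prices clear the single-path market exactly. Nevertheless, every optimum uses only cheapest options, and its rates are exponentially close to the requests. The exponent is set by the directions in which the network has the fewest choices per dimension.

Some randomness in the demands is necessary. Take an odd number $N$ of users, all with utility $\log x$, on two parallel links of capacity $N/2$. The loss is then asymptotic to $1/(2N)$.

The finiteness in A1 is a real restriction. Reference [15] allows arbitrary compact QoS sets, in which infinitely many options can be nearly tied. Our theorems do not cover that case. We also keep the network fixed and treat users as price takers. We do not determine the polynomial factor in Theorem 2, or whether exponential accuracy can be reached in polynomial time.

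## A Proof of Theorem 1(i)

Each $\mu_c$ is a locally Lipschitz decreasing bijection of $(0,\infty)$. Let $U_c$ be a primitive of $\mu_c^{-1}$. Maximize $\sum_cU_c(\sum_ry_{c,r})$ over $y\ge0$, subject to $\sum y_{c,r}r\le\rho$. Since $U_c'(0+)=\infty$, every type receives a positive amount. The Kuhn–Tucker conditions give $\lambda\ge0$, with all $p_c(\lambda)>0$, such that $\rho$ lies in the polyhedron
$$\sum_c\mu_c(p_c(\lambda))\operatorname{co}T_c(\lambda)+\operatorname{cone}\{\mathbf e_l:\lambda_l=0\},$$
where the $\mathbf e_l$ are the unit vectors. Relative interiors add under sums of convex sets. So condition 1 of Definition 1 holds if $\rho$ is in the relative interior.

Otherwise $\rho$ lies in a proper face. Let $Z$ and $Z'\subsetneq Z$ be the direction spaces of the polyhedron and of that face. Then $\lambda\in Z^\perp$, and for some options $r_c$,
$$\rho\in\sum_c\mu_c(\lambda\cdot r_c)\,r_c+Z'.$$
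There are finitely many choices of $Z$, $Z'$ and $(r_c)$. For each choice, these vectors $\rho$ lie in a locally Lipschitz image of an open subset of $Z^\perp\times Z'$. That space has dimension less than $d$, so the image is null. Condition 2 excludes only finitely many further proper subspaces. ∎

## B Proof of Lemma 4

We use a theorem of Stromquist and Woodall [16]. Given $j$ nonatomic probability measures on an interval and $t\in[0,1]$, some union of at most $j$ intervals has measure $t$ under each of them.

Let $Z=\sum_iY_i$. Call a point $z$ *$C$-likely* if $\mathbb P(|Z-z|\le C)\ge N^{-C}$. We claim that if $z$ and $z'$ are $C$-likely, then $tz+(1-t)z'$ is $C'$-likely, where $C'$ depends only on $C$ and $q$.

Take an independent copy $(Y_i')$ with sum $Z'$. With probability at least $N^{-2C}$, both $|Z-z|\le C$ and $|Z'-z'|\le C$. Let $f$ be the function on $[0,N]$ that equals $Y_i-Y_i'$ on $(i-1,i]$. Apply the theorem to Lebesgue measure and the $q$ measures with densities $3+f_1,\dots,3+f_q$, all normalized. We obtain a union of at most $q+1$ intervals over which $f$ integrates to $t(Z-Z')$.

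Rounding the endpoints to integers gives an index set $J$ such that
$$Z_J=\sum_{i\in J}Y_i+\sum_{i\notin J}Y_i'$$
is within $C+4(q+1)$ of $tz+(1-t)z'$. There are at most $(N+1)^{2q+2}$ possible sets $J$. For each fixed $J$, the sum $Z_J$ has the law of $Z$. A union bound proves the claim.

Now partition $\mathbb R^q$ into unit cubes. The sum $Z$ lies in one of at most $(2N+1)^q$ of them. Call a cube *heavy* if its probability is at least $(2N+1)^{-q}/(2N)$. The other cubes have total probability at most $1/(2N)$. Since $\mathbb EZ=0$ and $|Z|\le N$, the mean of $Z$ conditioned on the heavy cubes has norm at most 1.

By Carathéodory's theorem, this mean is a convex combination of $q+1$ points of heavy cubes. Each such point is $C$-likely, with $C$ depending only on $q$. Applying the claim $q$ times completes the proof. ∎

## C Proof of Lemma 5

First let $m=1$. Divide the numbers into three equal groups.

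Some interval of length $w/2$ meets $E$ in measure at least $N^{-K-1}$. Scan the first group, and take a number whenever it points toward the center of this interval and has magnitude in $[w/4,w/2]$. Each number qualifies with probability $1/8$. After $O(\log N)$ successes, the partial sum $\sigma$ is within $w/4$ of the center, and we stop. Put $\Omega=[-w/2,w/2]$ and $E_0=(E-\sigma)\cap\Omega$. Then $|E_0|\ge N^{-K-1}$.

For the numbers $\omega_1,\omega_2,\dots$ of the other two groups, define
$$E_{j+1}=E_j\cup\bigl((E_j-\omega_{j+1})\cap\Omega\bigr),\qquad\theta_j=|E_j|/w.$$
Every point of $E_j$ can be moved into $E_0$ by adding a subset sum of $\omega_1,\dots,\omega_j$.

For fixed $z\in\Omega$, the conditional probability that $z+\omega_{j+1}\in E_j$ is $\theta_j/2$. Hence $\theta_{j+1}-\theta_j$ lies in $[0,\theta_j]$ and has conditional mean $\theta_j(1-\theta_j)/2$. While $\theta_j\le1/2$, it follows that $\theta_{j+1}\ge\frac98\theta_j$ with conditional probability at least $1/7$. Thus $O(\log N)$ successes in the second group raise $\theta_j$ above $1/2$. After that, each number in the third group puts $0$ into $E_j$ with conditional probability at least $1/4$.

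If $K'$ is large, binomial tail bounds show that all three stages succeed with probability at least $1-N^{-K}$.

For $m>1$, Fubini's theorem shows that the first coordinates whose sections of $E$ have volume at least $N^{-K-1}$ form a set of measure at least $N^{-K-1}$. Hit this set with the numbers of the first coordinate. Then apply induction, with $K+1$ in place of $K$, to the resulting section. ∎

## D Proof of Theorem 3

For $m=0$, use the rounding in the proof of Theorem 2. Let $m\ge1$. By Lemma 3, it suffices to analyze the rule on $X(\lambda)$, when this vector is admissible.

Reserve $\lfloor\gamma N\rfloor$ quadruples for each direction, with $\gamma$ small, and mark them as in Proposition 2. Outside an exponentially unlikely event, this gives at least $cN$ switches per direction.

Subtract their base load from the capacities and apply (S) to the remaining users. This requires a linear program of fixed size. Assign these users in order, filling one option after another. The resulting error is $O(1)$, and it depends on the quadruples only through their pair sums. For small $\gamma$, the unpriced slack exceeds by at least one the total effect of all switches. It remains to approximate a bounded target, in each direction, by a subset sum of switches.

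Let $M=\lfloor N^{1/4}\rfloor$ and $w_j=w(2M)^{-j}$. At stage $j$ we hold $n_j\ge N^{3/4}$ independent numbers, uniform on $[-w_j,w_j]$, which are sums of disjoint sets of switches. The remaining target has magnitude at most $2Mw_j$.

Use half of the numbers greedily, as in Appendix C, to bring the target below $w_j=2Mw_{j+1}$. This takes at most $8M$ successes.

For the other half, cut $[-w_j,w_j]$ into $2M$ equal bins and pair numbers from opposite bins in index order. Given the bins, the sums of the pairs are independent and have the triangular law on $[-w_j/M,w_j/M]$. Rejection sampling keeps each sum with probability $1/2$ and makes the kept sums uniform on $[-w_{j+1},w_{j+1}]$.

By binomial tail bounds, the stage succeeds and leaves $n_{j+1}\ge n_j/10$, except with probability $\exp(-N^c)$. We can therefore run at least $c\log N$ stages, after which the error is at most $N^{-c\log N}$. The stage sizes decrease geometrically, which gives the operation count. Lemma 1(a) completes the proof. ∎
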